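# Iteration maps of predictor-corrector algorithms and the limits of the proximal corrector

Claude

*Autonomous unpublished manuscript*

**Key words:** Proximal algorithm, partly smooth function, Riemannian Newton method, order of convergence, isometric deformation.

**AMS Subject Classification:** *Primary*: 49M15, 49J52; *Secondary*: 53B25, 65K10, 90C25

**Abstract**

Daniilidis, Hare and Malick showed that Newton steps along an active manifold, corrected by proximal steps, converge quadratically, and that one proximal correction decreases the objective at least as much as a projection. We study how far these facts extend for prox-regular, $C^\infty$-partly smooth functions, near a nondegenerate minimizer with positive definite Riemannian Hessian. We first characterize the analytic germs that occur as the iteration map of either method. Only the Taylor polynomial of degree three is constrained, and for a generic Hessian only that of degree two. Each such germ is produced by a strongly convex finite max function. We then compare the correctors. If the iteration map has a nonzero quadratic term, both methods have R-order exactly two, and the proximal method has the smaller worst-case error at every iteration, but gains less than one iteration. Otherwise the orders can differ in either direction: for each fixed prox-parameter, as the problem and its dimension vary, the pairs of orders are dense in $[3,\infty]^2$. In a convex example in $\mathbb R^3$, the projection method terminates in two steps, while the proximal method is exactly cubic from almost every nearby point of the manifold, for every prox-parameter.

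## 1 Introduction

A predictor-corrector method minimizes a nonsmooth function by using a manifold $\mathcal M$ along which the function is smooth. It takes a Newton step in the tangent space and then returns to $\mathcal M$. The return can be made by projection [MM05] or, as in the conceptual $\mathcal{VU}$-algorithm of [MS05], by a proximal step.

Daniilidis, Hare and Malick [DHM06] compared these two correctors for partly smooth functions. From the same predicted point, the proximal step gives a value no larger than the projection does, and the two points coincide only when the projection is already critical [DHM06, (15) and Proposition 30]. They also proved quadratic convergence of the proximal method [DHM06, Theorem 31], and they concluded in favor of the proximal corrector. Their results concern a single iteration, which leaves two questions. Does the iteration have any structure beyond quadratic convergence? Does the advantage of the proximal corrector survive when the step is repeated?

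Fast local convergence has since been established for other active-manifold schemes [LW21], [BIM23], and for Newton methods with very general parameterizations [Man15]. Cubic convergence is known for special problems such as the Rayleigh quotient [Smi94], [AMS08]. We know of no earlier description of the maps that these two methods generate, nor of a comparison of the correctors over several iterations.

In Section 2 we give a convex function on $\mathbb R^3$ for which the projection method terminates in two steps and the proximal method almost never terminates. We then compute the iteration maps to third order. Their quadratic term is always a gradient for a suitable inner product. On a curved manifold, the cubic term need not be.

Section 3 contains the main result, Theorem 9. Every analytic germ compatible with the third-order expansion is exactly the iteration map of a strongly convex problem. In particular, either method can be made to follow any analytic iteration whose map is $O(\|u\|^3)$. The proof rests on a difference between the two steps: the Newton direction depends only on the metric of $\mathcal M$ and on the restricted function, while the corrector depends on the embedding. Bending $\mathcal M$ isometrically therefore lets us adjust the corrector with the Newton direction held fixed.

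In Section 4 we answer the second question. When the leading term is a gradient, the advantage found in [DHM06] persists in the worst case through all iterations, although it is worth less than one iteration (Theorem 12). When the quadratic term vanishes, either corrector can be the faster one, by an arbitrary amount (Theorem 14). All results are local and use the assumptions in (a) below.

### 1.1 Notation and preliminaries

**(a) Problems and algorithms.** Recall from [Lew03] that $f:\mathbb R^n\to\mathbb R$ is *$C^\infty$-partly smooth* at $\bar x$ relative to a $C^\infty$ manifold $\mathcal M$ if, near $\bar x$, the restriction $f|_{\mathcal M}$ is $C^\infty$, $f$ is Clarke regular with $\partial f\neq\emptyset$ at the points of $\mathcal M$, $\partial f$ is continuous along $\mathcal M$, and $\operatorname{aff}\partial f(\bar x)$ is a translate of the normal space $\mathrm N_{\mathcal M}(\bar x)$. We call $(f,\mathcal M)$ a *regular problem* if in addition $f$ is prox-bounded and prox-regular at $\bar x$ (both hold for convex $f$), and

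$$0\in\operatorname{ri}\partial f(\bar x),\qquad H:=\nabla^2_{\mathcal M}f(\bar x)\ \text{is positive definite}.$$

The problem is *analytic* if $\mathcal M$ and $f|_{\mathcal M}$ are real analytic near $\bar x$. We normalize $\bar x=0$, $f(0)=0$ and $\mathrm T_{\mathcal M}(0)=\mathbb R^p\times\{0\}$, with $p\ge1$. We write $\pi z$ for the first $p$ coordinates of $z$.

For $\lambda>0$ let $P_\lambda(z)=\operatorname{argmin}\{f+\frac1{2\lambda}\|\cdot-z\|^2\}$, and let $P_0$ be the projection onto $\mathcal M$. A parameter $\lambda\geq0$ is *admissible* if $P_\lambda$ fixes $0$ and is single-valued, continuous and $\mathcal M$-valued near $0$. The parameter $0$ is admissible, and so is every small $\lambda>0$ by [DHM06, Theorem 28]. The algorithms are

$$x_+=P_\lambda\big(x-[\nabla^2_{\mathcal M}f(x)]^{-1}\nabla_{\mathcal M}f(x)\big).$$

**(b) Coordinates.** A *datum* is a pair of $C^\infty$ germs $e:\mathbb R^p\to\mathbb R^n$ and $F:\mathbb R^p\to\mathbb R$ with

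$$e(u)=(u,0)+O(\|u\|^2),\qquad F(u)=\tfrac12\langle Hu,u\rangle+O(\|u\|^3),$$

where $H$ is positive definite. A regular problem gives a datum, with $e$ parameterizing $\mathcal M$ and $F=f\circ e$. The metric is $g=\mathrm De^\top\mathrm De$. The Christoffel symbols and the matrix of the Riemannian Hessian are

$$\Gamma_{l,ij}=\langle\partial_le,\partial_{ij}e\rangle=\tfrac12(\partial_ig_{lj}+\partial_jg_{li}-\partial_lg_{ij}),\qquad \mathsf H_{ij}=\partial_{ij}F-\sum_l\Gamma_{l,ij}\,(g^{-1}\nabla F)_l. \tag{1}$$

The Newton direction and the predicted point are

$$\nu=-\mathsf H^{-1}\nabla F,\qquad z=e+\mathrm De\,\nu. \tag{2}$$

Thus $\nu$ depends only on $g$ and $F$. Since $\nu=-u+O(\|u\|^2)$, we have $z=O(\|u\|^2)$.

The corrected point $e(y)$ minimizes $\lambda f+\frac12\|\cdot-z\|^2$ on $\mathcal M$. Hence, as in [DHM06, Proposition 13],

$$G(z,y):=\mathrm De(y)^\top(z-e(y))-\lambda\nabla F(y)=0. \tag{3}$$

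Because $\mathrm D_yG(0,0)=-(I+\lambda H)$, this equation has a unique small solution for small $z$. Equations (1)–(3) therefore define a germ $u\mapsto y$ for every datum and every $\lambda\ge0$. In the *tangential parameterization* $e(u)=(u,w(u))$ we call this germ the *iteration map* and denote it by $N_\lambda$. We put

$$A_\lambda=(I+\lambda H)^{-1},\qquad K_\lambda=H+\lambda H^2,\qquad E=\sum_iu_i\partial_i .$$

A *form* is a homogeneous polynomial, and $F^{(m)}$ is the term of degree $m$ in the Taylor series of $F$.

The *order* of a sequence $u_k\to0$ is its R-order $\liminf_k\big|\log\|u_k\|\big|^{1/k}$ (see [OR70]). It is $\infty$ if the sequence terminates at $0$. The order $\rho_\lambda$ of the algorithm is the infimum of the orders of the orbits of $N_\lambda$ that start near $0$.

**(c) An open mapping theorem.** We use Graves' theorem [Gra50] in the following form. Let $\mathcal F$ be a $C^1$ map between Banach spaces, defined near $0$, with $\mathcal F(0)=0$ and $\mathrm D\mathcal F(0)$ onto. Then there is $C>0$ such that each small $\eta$ has a preimage of norm at most $C\|\eta\|$.

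## 2 The iteration maps

### 2.1 Examples

We first check that every datum comes from a convex problem. After this, it will be enough to construct data.

**Lemma 1 (Convex extension).** *Every datum comes from a regular problem in which $f$ is the maximum of $2^{n-p}$ strongly convex $C^\infty$ functions on $\mathbb R^n$ and every $\lambda\geq0$ is admissible.*

*Proof.* After a change of parameter, $e(u)=(u,w(u))$. The germ $\widetilde F=F-\frac12\|w\|^2$ equals $\frac12\langle Hu,u\rangle+O(\|u\|^3)$. Cutting off the remainder in a small ball extends $\widetilde F$ to $\mathbb R^p$ with $\nabla^2\widetilde F\succeq H/2$. Extend $w$ smoothly with compact support, and set

$$f(u,v)=\max_{s\in\{-1,1\}^{n-p}}\Big\{\widetilde F(u)+\tfrac12\|v\|^2+\varepsilon\langle s,v-w(u)\rangle\Big\}.$$

For small $\varepsilon>0$ each function in the maximum is strongly convex. Near $0$ we have $f\circ e=F$ and

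$$\partial f(e(u))=(\nabla\widetilde F(u),w(u))+\varepsilon\big\{(-\mathrm Dw(u)^\top s,\,s):s\in[-1,1]^{n-p}\big\}. \tag{4}$$

This gives partial smoothness and $0\in\operatorname{ri}\partial f(0)$.

Let $\lambda>0$, and let $y$ be the small solution of (3). The vector $(z-e(y))/\lambda-(\nabla\widetilde F(y),w(y))$ is normal to $\mathcal M$ at $e(y)$ and tends to $0$ with $z$. By (4), $(z-e(y))/\lambda\in\partial f(e(y))$ for small $z$. Convexity gives $P_\lambda(z)=e(y)$. ∎

Our first example shows that the one-step comparison of [DHM06] can be reversed at the second step.

**Example 2 (Only the projection method terminates).** On a circular cylinder in $\mathbb R^3$, consider

$$e(s,t)=(\sin s,\ t,\ 1-\cos s),\qquad F(s,t)=1-\cos s+\tfrac12(s+t)^2.$$

By Lemma 1, this datum comes from a maximum of two strongly convex functions. Here $g=I$, so $\mathsf H=\nabla^2F$, and (2) gives

$$\nu=(-\tan s,\ \tan s-s-t),\qquad z=(0,\ \tan s-s,\ 1-\sec s).$$

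The projection of $z$ is $e(0,\tan s-s)$, and from that point the next prediction is $0$. So the projection method reaches the minimizer in at most two steps from every nearby point of $\mathcal M$.

For $\lambda>0$, equation (3) with $y=(s_+,t_+)$ reduces to

$$(1+\lambda)(\lambda+\sec s)\sin s_++\lambda s_+=-\lambda(\tan s-s),\qquad(1+\lambda)t_+=\tan s-s-\lambda s_+.$$

Therefore

$$s_+=-\frac{\lambda}{3(1+3\lambda+\lambda^2)}\,s^3+O(|s|^5),\qquad t_+=O(|s|^3).$$

From any nearby point with $s\neq0$, the proximal method never terminates and has order exactly three. ∎

The second example is the base point for the construction of Section 3. Its manifold is curved in enough directions to be bent.

**Example 3 (Termination in one step).** Let $a(u)$ be the coordinates of $u\otimes u$, and let $b(u)$ be the coordinates of

$$\Big(\sqrt{5/18}\;u\otimes u\otimes u,\ \ \sqrt{1/6}\;\|u\|^2u\Big).$$

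In each case the coordinates are taken in an orthonormal basis of the span of the values. The components of $a$ are then a basis of the quadratic forms, and those of $b$ are a basis of the cubic forms. For any positive definite $H$, set

$$e_0(u)=(u,a(u),b(u))\in\mathbb R^n,\quad n=\tbinom{p+3}{3}-1,\qquad F_0(u)=\tfrac12(1+\|u\|^2)\langle Hu,u\rangle .$$

We claim that $\nu=-u$. Write $t=\|u\|^2$. The maps $u\otimes u$, $u\otimes u\otimes u$ and $tu$ induce the metrics $2tI+2uu^\top$, $3t^2I+6t\,uu^\top$ and $t^2I+8t\,uu^\top$. Hence

$$g=(1+t)^2I+(2+3t)uu^\top,\qquad \tfrac12Eg=2t(1+t)I+(2+6t)uu^\top .$$

The field $gu=(1+2t)^2u$ is a gradient, so $\sum_j\Gamma_{l,ij}u_j=\frac12Eg_{li}$. It follows from (1) that

$$\mathsf Hu=E\nabla F_0-\tfrac12(Eg)g^{-1}\nabla F_0 .$$

For $u\ne0$ write $Hu=\sigma u+\zeta$ with $\zeta\perp u$. Then

$$\nabla F_0=(1+2t)\sigma u+(1+t)\zeta,\qquad E\nabla F_0=(1+6t)\sigma u+(1+3t)\zeta .$$

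The matrix $\frac12(Eg)g^{-1}$ acts as $4t/(1+2t)$ on $u$ and as $2t/(1+t)$ on $u^\perp$. Thus $\mathsf Hu=E\nabla F_0-4t\sigma u-2t\zeta=\nabla F_0$, which proves the claim.

Consequently $\pi z=0$, and $y=0$ solves (3). So $N_\lambda\equiv0$ for every $\lambda\ge0$. ∎

### 2.2 Expansion to third order

**Lemma 4 (The correction step).** *For any datum, the small solution of (3) satisfies $y=A_\lambda\pi z+O(\|z\|\,\|\pi z\|)$. In the tangential parameterization, with $\Psi=u+\nu$, we have for fixed $\lambda,\mu\geq0$*

$$N_\lambda=A_\lambda\Psi+O(\|u\|^2\|\Psi\|)=A_\lambda A_\mu^{-1}N_\mu+O(\|u\|^2\|N_\mu\|). \tag{5}$$

*Proof.* We have $y=O(\|z\|)$ and $G(z,y)=\pi z-(I+\lambda H)y+O\big(\|y\|(\|z\|+\|y\|)\big)$. So $y=A_\lambda\pi z+O(\|z\|\|y\|)$. This gives $y=O(\|\pi z\|)$, and then the first assertion. For (5), use $\pi z=\Psi$ and $z=O(\|u\|^2)$. ∎

**Proposition 5 (Terms of degree two and three).** *Let $e=(u,w(u))$, and let $a_k=w_k^{(2)}$ be the quadratic parts of the components of $w$. Then*

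$$K_\lambda N_\lambda=\nabla F^{(3)}+\nabla\Big(2F^{(4)}-\tfrac12\langle\nabla F^{(3)},H^{-1}\nabla F^{(3)}\rangle\Big)-\sum_k\langle\nabla a_k,Hu\rangle\nabla a_k+O(\|u\|^4). \tag{6}$$

*Proof.* By (1), $\mathsf H=\nabla^2F-\sum_k\langle\nabla a_k,Hu\rangle\nabla^2a_k+O(\|u\|^3)$. Euler's identity gives

$$\mathsf H\Psi=\mathsf Hu-\nabla F=\nabla F^{(3)}+2\nabla F^{(4)}-\sum_k\langle\nabla a_k,Hu\rangle\nabla a_k+O(\|u\|^4).$$

In particular $\Psi=H^{-1}\nabla F^{(3)}+O(\|u\|^3)$, and so

$$\mathsf H\Psi=H\Psi+\nabla^2F^{(3)}H^{-1}\nabla F^{(3)}+O(\|u\|^4).$$

The middle term on the right is the gradient of $\frac12\langle\nabla F^{(3)},H^{-1}\nabla F^{(3)}\rangle$. Finally, (5) gives $K_\lambda N_\lambda=H\Psi+O(\|u\|^4)$. ∎

The cubic terms in (6) suggest the following definition.

**Definition 6 (Attainable cubic terms).** *Let $\mathcal C_H$ be the linear span of the maps $\nabla q$, for quartic forms $q$, and $\langle\nabla a,Hu\rangle\nabla a$, for quadratic forms $a$. A matrix $H$ with eigenvalues $h_1,\dots,h_p$ is* nonresonant *if the sums $h_i+h_j$, $i\le j$, are pairwise distinct.*

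If $H$ is a multiple of the identity, $\mathcal C_H$ contains only gradients. For generic $H$ it imposes no restriction.

**Lemma 7 (The nonresonant case).** *If $H$ is nonresonant, $\mathcal C_H$ contains every homogeneous cubic map $\mathbb R^p\to\mathbb R^p$.*

*Proof.* Work in an orthonormal eigenbasis of $H$. Let $a=u_iu_j$ and $a'=u_ku_l$ be distinct monomials. By polarization, $\mathcal C_H$ contains $(h_i+h_j)a\nabla a'+(h_k+h_l)a'\nabla a$. It also contains $\nabla(aa')$, and therefore $a\nabla a'$. Since $a\nabla a$ is a gradient, $\mathcal C_H$ contains $a\nabla a'$ for all quadratic forms $a,a'$.

For linear forms $\ell,\ell'$ we have $\ell^3\nabla\ell'=\ell^2\nabla(\ell\ell')-\frac12\ell\ell'\nabla(\ell^2)$. The maps on the left span all homogeneous cubic maps. ∎

## 3 Characterization of the iteration maps

We now show that (6) is the only constraint on an analytic iteration map.

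### 3.1 Isometric deformations

Fix $R>0$. For $s=0,1,2$, let $\mathcal A_s$ be the Banach algebra of real power series $\xi=\sum\xi_\alpha u^\alpha$ with

$$\|\xi\|_s=\sum_\alpha(1+|\alpha|)^s|\xi_\alpha|R^{|\alpha|}<\infty .$$

Let $\mathcal A_{s,k}$ be the closed subspace of series with no terms of degree less than $k$. The norm of a vector of series is the sum of the norms of its entries. We need three elementary facts.

1. Each $\partial_i:\mathcal A_2\to\mathcal A_1$ is bounded.
2. The map $1-E:\mathcal A_{2,4}\to\mathcal A_{1,4}$ is an isomorphism, since it multiplies $u^\alpha$ by $1-|\alpha|$.
3. The map $(\xi,y)\mapsto\xi\circ y=\sum\xi_\alpha y^\alpha$ is $C^1$ from $\mathcal A_1\times\{y\in\mathcal A_2^p:\|y\|_2<R\}$ to $\mathcal A_2$. Indeed, this series and its derivative converge uniformly when $\xi$ is bounded and $\|y\|_2\le R'<R$.

The next lemma adapts to these algebras Nash's reduction of the isometry equations [Nas56] and Günther's way of avoiding a loss of derivatives [Gün89].

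**Lemma 8 (Isometry equations).** *There are continuous quadratic maps $\beta_i$ and $\gamma_{ij}=\gamma_{ji}$ from $\mathcal A_{2,2}^n$ to $\mathcal A_{2,2}$ with the following properties.*

*(i) Each $\beta_i-\sum_ju_j\gamma_{ij}$ takes its values in $\mathcal A_{2,4}$.*

*(ii) If $e$ is a polynomial map and $\delta\in\mathcal A_{2,2}^n$ satisfies*

$$\langle\partial_ie,\delta\rangle+\beta_i(\delta)=0,\qquad\langle\partial_{ij}e,\delta\rangle+\gamma_{ij}(\delta)=0\qquad\text{for all }i,j,$$

*then $e+\delta$ and $e$ induce the same metric.*

*Proof.* Put $\epsilon_{mm'}=1$ for $m<m'$ and $\epsilon_{mm}=\frac12$, and define

$$\beta_i(\delta)=\sum_{2\le m\le m'}\epsilon_{mm'}\langle\partial_i\delta^{(m)},\delta^{(m')}\rangle,\qquad\gamma_{ij}(\delta)=\sum_{2\le m\le m'}\epsilon_{mm'}\langle\partial_{ij}\delta^{(m)},\delta^{(m')}\rangle .$$

The derivatives always fall on the factor of lower degree. For $m\le m'$,

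$$\|\langle\partial_{ij}\delta^{(m)},\delta^{(m')}\rangle\|_2\le(m+m')^2m^2R^{-2}\|\delta^{(m)}\|_0\|\delta^{(m')}\|_0\le4R^{-2}\|\delta^{(m)}\|_2\|\delta^{(m')}\|_2 .$$

The terms of $\beta_i$ satisfy the same bound with $R^{-1}$ in place of $R^{-2}$. Summing shows that both maps come from bounded bilinear maps.

By Euler's identity,

$$\beta_i-\sum_ju_j\gamma_{ij}=\sum\epsilon_{mm'}(2-m)\langle\partial_i\delta^{(m)},\delta^{(m')}\rangle .$$

The terms with $m=2$ vanish, and the others have degree at least five. This proves (i).

The product rule gives $\partial_j\beta_i+\partial_i\beta_j-2\gamma_{ij}=\langle\partial_i\delta,\partial_j\delta\rangle$. So the $(i,j)$ entry of the difference of the two metrics is

$$\partial_j\big(\langle\partial_ie,\delta\rangle+\beta_i\big)+\partial_i\big(\langle\partial_je,\delta\rangle+\beta_j\big)-2\big(\langle\partial_{ij}e,\delta\rangle+\gamma_{ij}\big).$$

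This proves (ii). ∎

### 3.2 Realization of a prescribed map

**Theorem 9 (Characterization of analytic iteration maps).** *Let $H$ be a positive definite $p\times p$ matrix, let $\lambda\ge0$, and let $\Phi:\mathbb R^p\to\mathbb R^p$ be a real analytic germ at $0$. The following are equivalent.*

*(i) $\Phi=N_\lambda$ for some regular problem with Riemannian Hessian $H$ for which $\lambda$ is admissible.*

*(ii) $K_\lambda\Phi=\nabla c+\Theta+O(\|u\|^4)$ for some cubic form $c$ and some $\Theta\in\mathcal C_H$.*

*(iii) Statement (i) holds for an analytic problem in dimension $n=\binom{p+3}3-1$, in which $f$ is a finite maximum of strongly convex $C^\infty$ functions and every parameter is admissible.*

*Proof.* The implication (iii) ⇒ (i) is trivial, and (i) ⇒ (ii) is Proposition 5. Assume (ii). By Lemma 1, it suffices to find an analytic datum in dimension $n$ with iteration map $\Phi$.

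Put $\Phi_r(u)=\Phi(ru)/r$ for $r\ne0$, and $\Phi_0=0$. If $(e,F)$ has iteration map $\Phi_r$, then (1)–(3) show that $(re(\cdot/r),r^2F(\cdot/r))$ has iteration map $\Phi$, with the same $H$ and $\lambda$. It is therefore enough to realize $\Phi_r$ for one small $r>0$.

*Step 1: the terms of degree at most three.* Take $a$, $b$ and $F_0$ from Example 3. Since the $a_k$ are a basis of the quadratic forms, we can write

$$\Theta=\nabla q-\sum_{k,l}S_{kl}\langle\nabla a_k,Hu\rangle\nabla a_l$$

with $q$ a quartic form and $S$ symmetric. For small $r$ define

$$e_r=\big(u,\ (I+r^2S)^{1/2}a,\ b\big),\qquad F_r=F_0+rc+\tfrac{r^2}2\Big(q+\tfrac12\langle\nabla c,H^{-1}\nabla c\rangle\Big).$$

Let $\nu_r$ be the Newton direction of this datum. In (6), the terms independent of $r$ cancel, by Example 3. The remaining terms are $r\nabla c+r^2\Theta$. Together with (5), this gives

$$A_\lambda(u+\nu_r)=\Phi_r+O(\|u\|^4). \tag{7}$$

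The map $(r,u)\mapsto\nu_r(u)$ is analytic near the origin, and $\nu_0=-u$. Choose $R$ so that it extends to a bounded holomorphic map for small $|r|$ and $|u_i|<2R$. By Cauchy's estimates, $r\mapsto\nu_r$ is $C^1$ with values in $\mathcal A_2^p$.

*Step 2: the equations for the remaining terms.* The unknowns are $y\in\mathcal A_{2,2}^p$ and $\delta=(\psi,\omega,\omega')$, split into the same three blocks as $e_r$. The entries of $\psi$ lie in $\mathcal A_{2,4}$, and those of $\omega$ and $\omega'$ lie in $\mathcal A_{2,2}$. Write $e=e_r+\delta$ and $\phi=\pi e=u+\psi$. Let $\Pi$ delete the terms of degree at most three. Define

$$\begin{aligned}
X_{ij}&=\langle\partial_{ij}e_r,\delta\rangle+\gamma_{ij}(\delta),\\
Y_i&=\langle\partial_ie_r,\delta\rangle+\beta_i(\delta)-\textstyle\sum_ju_jX_{ij},\\
Z&=\phi\circ y-\Phi_r\circ\phi,\\
W&=\Pi\big[(\mathrm De\circ y)^\top(e+\mathrm De\,\nu_r-e\circ y)-\lambda\nabla F_r\circ y\big].
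\end{aligned}$$

The entries of the symmetric matrix $X$ and of $Z$ lie in $\mathcal A_{2,2}$, and those of $W$ lie in $\mathcal A_{1,4}$. By Euler's identity, the part of $Y$ that is linear in $\delta$ is $\psi-\sum_k\omega'_k\nabla b_k$. With Lemma 8(i), this shows that the entries of $Y$ lie in $\mathcal A_{2,4}$.

With these target spaces, $(r,\delta,y)\mapsto(X,Y,Z,W)$ is $C^1$ near the origin. This follows from Subsection 3.1 and from the expansion

$$\Phi_r\circ\phi=\sum_{m\ge2}r^{m-1}\Phi^{(m)}\circ\phi,$$

which converges uniformly, with its derivative, for bounded $\psi$ and small $r$. The map vanishes at the origin, because $\nu_0=-u$.

*Step 3: solving the equations.* At the origin, the derivative with respect to $(\delta,y)$ is

$$\dot Z=y,\qquad\dot W=(1-E)\psi+Ly,\qquad\dot Y=\psi-\sum_k\omega'_k\nabla b_k,\qquad\dot X=\sum_k\omega_k\nabla^2a_k+\sum_k\omega_k'\nabla^2b_k,$$

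where $L$ is a bounded linear map. For the formula for $\dot W$, note that at $r=0$ and $y=0$ we have exactly $W=\Pi(1-E)\phi=(1-E)\psi$.

We show that this derivative is onto by solving the four equations in the order displayed. The first gives $y$. The second gives $\psi$, by fact 2 of Subsection 3.1.

For the third, we use the identity

$$\ell^4\nabla\ell'=\ell^2\nabla(\ell^2\ell')-\tfrac23\ell\ell'\nabla(\ell^3)$$

for linear forms $\ell,\ell'$. It shows that every homogeneous quartic map has the form $\sum_kq_k\nabla b_k$ with quadratic forms $q_k$. Each element of $\mathcal A_{2,4}$ is a finite sum $\sum_{|\alpha|=4}u^\alpha\xi^\alpha$ with $\xi^\alpha\in\mathcal A_2$. Hence $\omega'\mapsto\sum_k\omega'_k\nabla b_k$ maps onto $\mathcal A_{2,4}^p$, and we obtain $\omega'$.

The fourth equation then gives $\omega$, because the constant matrices $\nabla^2a_k$ are a basis of the symmetric matrices.

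Apply Graves' theorem to $(r,\delta,y)\mapsto(r,X,Y,Z,W)$. For every small $r$ it provides a small solution of $X=Y=Z=W=0$. Fix one with $r>0$.

*Step 4: identification of the iteration map.* The pair $(e,F_r)$ is an analytic datum. By Lemma 8, $e$ and $e_r$ induce the same metric. The Newton direction is therefore still $\nu_r$, and the predicted point is $z=e+\mathrm De\,\nu_r$.

Let $\hat y(u)$ be the small solution of (3) for this datum. Since $\pi z=u+\nu_r+O(\|u\|^4)$, Lemma 4 and (7) give $\hat y=\Phi_r+O(\|u\|^4)$. The equation $Z=0$ gives $y=\Phi_r+O(\|u\|^4)$ as well. So the series $G(z(u),y(u))$ has no terms of degree at most three. Its other terms vanish because $W=0$. By uniqueness, $y=\hat y$.

In the tangential parameterization $e\circ\phi^{-1}$, the iteration map is $\phi\circ y\circ\phi^{-1}$. This equals $\Phi_r$, because $Z=0$. ∎

Combining Theorem 9 with Lemma 7 gives the generic case.

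**Corollary 10 (Generic Hessians).** *Let $H$ be positive definite and nonresonant, and let $\lambda\ge0$. An analytic germ $\Phi$ satisfies (i) and (iii) of Theorem 9 if and only if $K_\lambda\Phi=\nabla c+O(\|u\|^3)$ for a cubic form $c$. In particular, every analytic germ $\Phi=O(\|u\|^3)$ is the map $N_\lambda$ of a strongly convex analytic problem with Hessian $H$.*

## 4 Proximal correction versus projection

### 4.1 Persistence of the advantage

For small $\varepsilon>0$, define the worst-case error after $k$ iterations by

$$\Delta_k^\lambda(\varepsilon)=\max\{F(N_\lambda^k(u)):F(u)\le\varepsilon\},$$

where $u$ ranges over a fixed small ball. Inequality (15) of [DHM06] gives $\Delta_1^\lambda\le\Delta_1^0$. To pass to all $k$, we need orbits on which the leading term never cancels. We obtain them by the sequence-space proof of the stable manifold theorem [Irw70].

**Lemma 11 (Slow orbits).** *Let $N=Q+O(\|u\|^{m+1})$ be a $C^\infty$ germ, with $Q$ homogeneous of degree $m\geq2$. Let $|\cdot|$ be the norm of an inner product, and suppose that $Q(v)=\pm\kappa v$ with $|v|=1$ and $\kappa>0$. For each small $t>0$ there is an orbit of $N$ with*

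$$|u_0|=t(1+O(t)),\qquad|u_{k+1}|=\kappa(1+O(t))|u_k|^m\quad\text{uniformly in }k.$$

*Proof.* We use the given inner product throughout. For $\zeta\perp v$, write $N(t(v+\zeta))=t^m\widetilde N(t,\zeta)$. The map $\widetilde N$ is smooth, and $\widetilde N(0,0)=\pm\kappa v$. Thus $N(t(v+\zeta))=t_+(v+\zeta_+)$, where

$$(t_+,\zeta_+)=T(t,\zeta):=\big(t^m\langle\widetilde N,v\rangle,\ \widetilde N/\langle\widetilde N,v\rangle-v\big).$$

The map $T$ is smooth, fixes $0$, and has a derivative at $0$ of the form $(t,\zeta)\mapsto(0,B\zeta+t\bar\zeta)$.

Choose $\tau\in(0,1)$ different from the moduli of the eigenvalues of $B$. Consider sequences $\xi_k=(t_k,\zeta_k)$ with norm $\sup_k\tau^{-k}|\xi_k|$. On this Banach space, the map

$$(\xi_k)\mapsto\big(t_0,\ (\xi_{k+1}-T(\xi_k))_k\big)$$

is $C^1$ near $0$.

Its derivative at $0$ is onto. The $t_k$ are read off from the right-hand side, and it remains to solve $\zeta_{k+1}-B\zeta_k=\eta_k$. On the spectral subspace of $B$ with moduli below $\tau$, take $\zeta_k=\sum_{j<k}B^{k-1-j}\eta_j$. On the complementary spectral subspace, take $\zeta_k=-\sum_{j\ge k}B^{k-1-j}\eta_j$.

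Graves' theorem gives an orbit of $T$ with $t_0=t$ and $|\xi_k|\le Ct$ for all $k$. Set $u_k=t_k(v+\zeta_k)$. ∎

**Theorem 12 (Comparison at every iteration).** *Consider a regular problem and an admissible $\lambda>0$. Suppose that*

$$HN_0=\nabla c+O(\|u\|^{m+1})\quad\text{for a nonzero form $c$ of degree }m+1\ge3. \tag{8}$$

*Let $h$ be the smallest eigenvalue of $H$, let $(1+\lambda h)^{-2}<\theta<1$, and put $\sigma_k=1+m+\dots+m^{k-1}$. Then there is $\varepsilon_0>0$ such that*

$$\Delta_{k+1}^0(\varepsilon)<\Delta_k^\lambda(\varepsilon)\le\theta^{\sigma_k}\Delta_k^0(\varepsilon)\qquad\text{for all }0<\varepsilon<\varepsilon_0\text{ and all }k\geq1. \tag{9}$$

*Moreover $\rho_0=\rho_\lambda=m$. If the problem is analytic, both methods have order exactly $m$ from almost every nearby point of $\mathcal M$.*

*Proof.* Let $|u|=\langle Hu,u\rangle^{1/2}$ and $\mu\in\{0,\lambda\}$. By (5), the leading term of $N_\mu$ is $Q_\mu=K_\mu^{-1}\nabla c=A_\mu Q_0$.

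Maximize the absolute value of $c$ on the ellipsoid $\langle K_\mu u,u\rangle=1$ and rescale the maximizer. The multiplier rule gives a vector $v_\mu$ with $|v_\mu|=1$ and $Q_\mu(v_\mu)=\pm\kappa_\mu v_\mu$, where $\kappa_\mu>0$. For $\mu=0$, Euler's identity gives $\kappa_0=(m+1)\max_{|u|=1}|c(u)|$.

Banach's theorem [Ban38] states that a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. Hence

$$\max_{|u|=1}|Q_0(u)|=\max_{|u|=|u'|=1}\langle\nabla c(u),u'\rangle=\kappa_0 .$$

The operator norm of $A_\mu$ for $|\cdot|$ is $(1+\mu h)^{-1}$. So $|Q_\mu(u)|\le\kappa_0(1+\mu h)^{-1}|u|^m$.

Put $V=\sqrt{2F}$, so that $V(u)/|u|\to1$ as $u\to0$, and put $r=\sqrt{2\varepsilon}$. Fix $\eta\in(0,1)$. For small $r$ we have

$$V(N_\mu u)\le\frac{\kappa_0}{\eta(1+\mu h)}V(u)^m\qquad\text{whenever }V(u)\le r.$$

Lemma 11, with $t=\sqrt\eta\,r$, gives an orbit with $\eta r\le V(u_0)\le r$ and $V(u_{k+1})\ge\eta\kappa_\mu V(u_k)^m$. Iterating both bounds and using $m^k\le m\sigma_k$, we obtain

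$$(\eta^{m+1}\kappa_\mu)^{\sigma_k}\,r^{m^k}\le\sqrt{2\Delta_k^\mu(\varepsilon)}\le\Big(\frac{\kappa_0}{\eta(1+\mu h)}\Big)^{\sigma_k}r^{m^k}. \tag{10}$$

Choosing $\eta$ with $\eta^{-m-2}(1+\lambda h)^{-1}\le\sqrt\theta$ gives the second inequality in (9).

Since $\sigma_{k+1}\le2m^k$, (10) also gives $\Delta_{k+1}^0/\Delta_k^\lambda\le(Cr^{m-1})^{2m^k}$, with $C$ independent of $k$ and $r$. This gives the first inequality. Every nearby orbit has order at least $m$, and the slow orbits have order $m$. So $\rho_\mu=m$.

In the analytic case we use the potential of a superattracting fixed point, as in [HP94]. Extend $N_\mu$ holomorphically. There are $C>0$ and a complex ball of radius less than $1/C$ on which $C\|N_\mu(u)\|\le(C\|u\|)^m$. On this ball the functions $m^{-k}\log(C\|N_\mu^k\|)$ are negative, plurisubharmonic and decreasing in $k$. Their limit $U$ is finite at the start of a slow orbit, so $\{U=-\infty\}$ is pluripolar (see [Kli91]). A pluripolar set meets $\mathbb R^p$ in a null set, by Fubini's theorem and the fact that polar subsets of $\mathbb C$ have zero length. Where $U$ is finite, the orbit has order exactly $m$. ∎

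**Remark 13.** (i) *Scope of (8).* By Proposition 5, (8) holds with $m=2$ whenever $F^{(3)}\neq0$ in the tangential parameterization. For such problems the exponent two in [DHM06, Theorem 31] is exact.

If $\mathcal M$ is affine and $F^{(m+1)}$ is the first nonzero Taylor term of degree at least three, then (8) holds with $c=(m-1)F^{(m+1)}$. If $p=1$, every leading term is a gradient. So among analytic problems, the phenomenon of Example 2 needs a curved manifold of dimension at least two, and $n=3$ is the smallest possible dimension.

(ii) *The worst case cannot be replaced by a fixed starting point.* On $\mathcal M=\mathbb R^2$ take

$$F(s,t)=\tfrac12s^2+\tfrac12(s+t)^2+s^2(s+t).$$

Here $Q_0$ vanishes exactly on the line $s=0$, and $Q_0(s,-s)=(0,s^2)$. For $\lambda>0$ and $s\neq0$, the first coordinate of $A_\lambda(0,s^2)$ is nonzero. From $(s,-s)$, two projected iterations therefore leave an error $O(|s|^5)$, while two proximal iterations leave an error of exact size $s^4$, up to constants. ∎

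### 4.2 The possible orders of convergence

Without (8), the two methods still have comparable errors after one step, by (5). Corollary 10 shows that this says very little about their orders. Define

$$\mathcal D=\big\{m^{1-\vartheta}(m+1)^\vartheta:\ m\in\mathbb N,\ m\ge3,\ \vartheta\in\mathbb Q\cap[0,1)\big\}\cup\{\infty\}.$$

This set is dense in $[3,\infty]$ and contains all integers from three on. To produce its nonintegral values we use monomial maps, a standard source of such rates (see for example [FJ07]).

**Theorem 14 (Pairs of orders).** *Fix $\lambda>0$.*

*(i) For every regular problem for which $\lambda$ is admissible, either $\rho_0=\rho_\lambda=2$, or both orders are at least three.*

*(ii) Every pair in $\mathcal D\times\mathcal D$ equals $(\rho_0,\rho_\lambda)$ for some analytic regular problem in which $f$ is a finite maximum of strongly convex $C^\infty$ functions. In these problems, a method of infinite order terminates within two steps from every nearby point of $\mathcal M$. A method of finite order has exactly that order from almost every nearby point of $\mathcal M$.*

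*Consequently, over regular problems of all dimensions, the closure of the set of pairs $(\rho_0,\rho_\lambda)$ is*

$$\{(2,2)\}\cup[3,\infty]^2 .$$

*Proof.* (i) If $F^{(3)}\ne0$, apply Theorem 12. This case occurs, by Lemma 1. Otherwise both iteration maps are $O(\|u\|^3)$, by Proposition 5.

(ii) Let $\{\mu,\mu'\}=\{0,\lambda\}$, in either order, and let $\rho=m^{1-\vartheta}(m+1)^\vartheta\in\mathcal D$. We first construct a datum with $N_\mu\circ N_\mu=0$ and $\rho_{\mu'}=\rho$.

Let $d\geq1$ be a denominator of $\vartheta$, and put $s=(m+1)/m$. For $i\in\mathbb Z/d\mathbb Z$ define

$$m_i=m\,s^{\lfloor(i+1)\vartheta\rfloor-\lfloor i\vartheta\rfloor}\in\{m,m+1\},\qquad\alpha_i=s^{\lfloor i\vartheta\rfloor-i\vartheta}\in(1/s,1].$$

Then $m_i\alpha_i=\rho\,\alpha_{i+1}$. On $\mathbb R^d$ define $M(\xi)_{i+1}=\xi_i^{m_i}$ and $[\xi]=\max_i|\xi_i|^{1/\alpha_i}$. We have

$$[M(\xi)]=[\xi]^\rho. \tag{11}$$

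Take $p=2d$, and let $\mathbf e_1,\dots,\mathbf e_p$ be the standard basis. For $1\le i\le d$, let $H$ have eigenvalue $3^i$ on $\mathbf e_i+\mathbf e_{d+i}$ and eigenvalue $3^{d+i}$ on $\mathbf e_i-\mathbf e_{d+i}$. This matrix is nonresonant. The function $h\mapsto(1+\mu h)/(1+\mu'h)$ is injective, so the upper right $d\times d$ block $B$ of $A_{\mu'}A_\mu^{-1}$ is diagonal and invertible.

Write $u=(\xi,\zeta)\in\mathbb R^d\times\mathbb R^d$. Corollary 10 provides an analytic datum with

$$N_\mu(\xi,\zeta)=\big(0,\ B^{-1}M(\xi)\big).$$

Clearly $N_\mu\circ N_\mu=0$. For the other method, (5) shows that $(\xi_+,\zeta_+)=N_{\mu'}(u)$ satisfies

$$\xi_+=M(\xi)+O(\|u\|^2\|M(\xi)\|),\qquad\zeta_+=O(\|M(\xi)\|).$$

Near $0$, it follows that $\xi\neq0$ implies $\xi_+\neq0$, and that $\xi=0$ implies termination. It also follows that $\|u\|=O(\|\xi\|)$ after the first step.

From then on, the bound $\|\xi\|=O([\xi]^{1/s})$ and (11) give

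$$\xi_+-M(\xi)=O\big([\xi]^{(2+\rho)/s}\big).$$

Since $\rho<2m$, we have $(2+\rho)/s>\rho\ge\rho\alpha_i$. The error in coordinate $i$ is therefore $o([\xi]^{\rho\alpha_i})$, and (11) yields

$$[\xi_+]=(1+o(1))[\xi]^\rho .$$

Along the orbit, $|\log[\xi]|$ and $\big|\log\|u\|\big|$ are comparable. So every nearby orbit with $\xi\neq0$ has order exactly $\rho$.

We have now realized $(\rho,\infty)$ and $(\infty,\rho')$ for all finite $\rho,\rho'\in\mathcal D$. Take the product of the two manifolds and the sum of the two functions. Equations (1)–(3) decouple, so each iteration map is a product map. The order of a product orbit is the smaller of the two orders, and this realizes $(\rho,\rho')$. Example 3 realizes $(\infty,\infty)$. In each case Lemma 1 supplies the convex function. ∎

**Remark 15.** (i) *Positive definiteness is needed in Theorem 14(i).* Theorem 31 of [DHM06] also allows saddle points. For $F=u_1u_2+u_1^3/3$ near $0\in\mathcal M=\mathbb R^2$, we have $N_0(u)=(0,u_1^2)$. For small $\lambda>0$, the first coordinate of $N_\lambda$ is $-\lambda u_1^2(1+o(1))/(1-\lambda^2)$. The pair of orders is then $(\infty,2)$.

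(ii) *What is compared.* The problems in Theorem 14 depend on $\lambda$, whereas Example 2 works for all $\lambda>0$ at once. We have compared errors per iteration, and not costs. The practical advantage stressed in [DHM06], that a proximal step requires no knowledge of $\mathcal M$, is unaffected. ∎

## References

[AMS08] P.-A. Absil, R. Mahony, and R. Sepulchre. *Optimization Algorithms on Matrix Manifolds.* Princeton University Press, 2008.

[Ban38] S. Banach. Über homogene Polynome in $(L^2)$. *Studia Math.*, 7:36–44, 1938.

[BIM23] G. Bareilles, F. Iutzeler, and J. Malick. Newton acceleration on manifolds identified by proximal gradient methods. *Math. Programming*, 200:37–70, 2023.

[DHM06] A. Daniilidis, W. Hare, and J. Malick. Geometrical interpretation of the predictor-corrector type algorithms in structured optimization problems. *Optimization*, 55:481–503, 2006.

[FJ07] C. Favre and M. Jonsson. Eigenvaluations. *Ann. Sci. École Norm. Sup.*, 40:309–349, 2007.

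[Gra50] L. M. Graves. Some mapping theorems. *Duke Math. J.*, 17:111–114, 1950.

[Gün89] M. Günther. On the perturbation problem associated to isometric embeddings of Riemannian manifolds. *Ann. Global Anal. Geom.*, 7:69–77, 1989.

[HP94] J. H. Hubbard and P. Papadopol. Superattractive fixed points in $\mathbb C^n$. *Indiana Univ. Math. J.*, 43:321–365, 1994.

[Irw70] M. C. Irwin. On the stable manifold theorem. *Bull. London Math. Soc.*, 2:196–198, 1970.

[Kli91] M. Klimek. *Pluripotential Theory.* Oxford University Press, 1991.

[Lew03] A. S. Lewis. Active sets, nonsmoothness, and sensitivity. *SIAM J. Optim.*, 13:702–725, 2003.

[LW21] A. S. Lewis and C. Wylie. Active-set Newton methods and partial smoothness. *Math. Oper. Res.*, 46:712–725, 2021.

[Man15] J. H. Manton. A framework for generalising the Newton method and other iterative methods from Euclidean space to manifolds. *Numer. Math.*, 129:91–125, 2015.

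[MM05] S. A. Miller and J. Malick. Newton methods for nonsmooth convex minimization: connections among $\mathcal U$-Lagrangian, Riemannian Newton and SQP methods. *Math. Programming*, 104:609–633, 2005.

[MS05] R. Mifflin and C. Sagastizábal. A $\mathcal{VU}$-algorithm for convex minimization. *Math. Programming*, 104:583–608, 2005.

[Nas56] J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.*, 63:20–63, 1956.

[OR70] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, 1970.

[Smi94] S. T. Smith. Optimization techniques on Riemannian manifolds. *Fields Inst. Commun.*, 3:113–136, 1994.
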